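\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,graphicx}
\usepackage[ruled]{algorithm}
\usepackage{algorithmic}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\ks}{\kappa_\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\csgd}{\texttt{Cut-SGD}}
\newcommand{\cprox}{\texttt{Cut-Prox}}
\newcommand{\Prox}{\mathtt{Prox}}
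\newcommand{\Est}{\mathtt{Est}}

\title{Stochastic Gradient Methods with Unrestricted Online Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Gao, Ye and Udell showed that \texttt{SGD} with a learned matrix stepsize converges at a rate set by the preconditioned condition number $\ks$ when the noise is proportional to the gradient norm. Their theorem needs the optimal value, and $\tO(\ks^3\log\frac1\eps)$ samples unless function values are exact. It also limits stepsizes to $\cO(1/L)$, which forces $\ks$ to have the order of the original condition number $\kappa$. This paper removes these restrictions. For convex finite sums that satisfy the noise condition everywhere, we learn a stepsize from an $m$-dimensional family and reach accuracy $\eps$ with $\tO(\ks(m+\log\frac1\eps))$ stochastic gradients and no function values. The dependence on $\kappa$ is polylogarithmic. For general oracles with bounded relative variance we prove that no such bound exists, and we find the right one. If $2\le\ks\le\kappa^{o(1)}$, the dimension-free cost per digit of accuracy is
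\[
\exp\Big((1+o(1))\sqrt{\log\kappa\cdot\log(\ks\log\kappa)}\Big),
\]
up to a factor $\log\log\frac1\eps$. The upper bound learns the preconditioner. The lower bound holds for quadratics, even with a known preconditioner and exact function values.
\end{abstract}

\section{Introduction}

Stochastic gradient methods converge linearly on smooth, strongly convex problems if the noise shrinks with the gradient. The usual form of this requirement is the \emph{gradient norm condition}, also called strong growth: the error of a stochastic gradient at $x$ has size about $\sigma\|\nabla f(x)\|$. Under this condition \texttt{SGD} needs $\cO((1+\sigma^2)\kappa\log\frac1\eps)$ samples \cite{schmidt}, and accelerated variants need $\cO((1+\sigma^2)\sqrt\kappa\log\frac1\eps)$ \cite{vaswani,gupta}. Both bounds are polynomial in the condition number $\kappa=L/\mu$.

A diagonal or matrix stepsize may reduce the condition number to some $\ks\ll\kappa$. With exact gradients, such a stepsize can be learned during the run \cite{kunstner,gao}. Zhang, Gao, Ye and Udell \cite{zhang} carried this idea to stochastic gradients. Their Theorem~3.3 gives $\tO(\ks\log\frac1\eps)$ iterations for the method \texttt{OSGM-SGD}. This rate requires $f^\star$, and either exact function values or batches of size $\tO(\ks^2)$. It also requires the candidate stepsizes to lie in a set of diameter $\cO(1/L)$, and within such a set $\ks=\Omega(\kappa)$ (Section~\ref{sec:failure}).

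The last restriction reflects a real difficulty. The norm condition controls noise in the Euclidean norm, whereas a good preconditioner takes long steps in flat directions and amplifies the noise there. This leaves a basic question:
\begin{center}
\emph{How much of the gain from preconditioning survives under the Euclidean norm condition?}
\end{center}
We answer it in two models; Table~\ref{tab} lists the bounds. For the convex finite sums of \cite{zhang}, the rate $\ks$ survives up to logarithms, with small batches and without function values (Theorem~\ref{thm:sum}). For an arbitrary unbiased oracle, the dependence on $\kappa$ is smaller than every power when $\ks=\kappa^{o(1)}$ (Theorem~\ref{thm:upper}), but larger than every polylogarithm (Theorem~\ref{thm:lower}). These two bounds have the same leading constant in the exponent.

\begin{table}[ht]
\centering
\resizebox{\textwidth}{!}{\begin{tabular}{lllll}
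\toprule
Result & Oracle & Function values & Range of $\ks$ & Stochastic gradients\\
\midrule
\cite[Thm.~3.3(i)]{zhang} & finite sum & noisy, and $f^\star$ & $\Omega(\kappa)$ & $\tO((1+\sigma_1^2)\ks^3\log\frac1\eps)$\\
\cite[Thm.~3.3(i)]{zhang} & finite sum & exact, and $f^\star$ & $\Omega(\kappa)$ & $\tO((1+\sigma_1^2)\ks\log\frac1\eps)$\\
Theorem~\ref{thm:sum} & finite sum & none & any & $\tO((1+\sigma_1)\ks(m+\log\frac1\eps))$\\
\midrule
\cite{vaswani,gupta} & general & none & not used & $\cO((1+\sigma^2)\sqrt\kappa\log\frac1\eps)$\\
Theorem~\ref{thm:upper} & general & none & any & $\tO((1+\sigma^2)\ks^{3/2}e^{(1+o(1))\Gamma}(m+\log\frac1\eps))$\\
Theorem~\ref{thm:lower} & general & exact, and $f^\star$ & $[2,\kappa^{o(1)}]$ & at least $\sigma^2e^{(1-o(1))\Gamma}\log\frac1\eps$\\
\bottomrule
\end{tabular}}
\caption{Sample complexity under the gradient norm condition. Here $\Gamma=\sqrt{\log\kappa\cdot\log(\ks\log\kappa)}$, $m$ is the dimension of the stepsize family, and $\sigma_1,\sigma$ are the noise levels in Assumptions~\ref{as:sum} and~\ref{as:var}.}
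\label{tab}
\end{table}

\paragraph{Structure of the paper} Section~\ref{sec:frame} describes the stepsize scheduler shared by our algorithms. Section~\ref{sec:sum} treats finite sums with {\csgd}, and Section~\ref{sec:general} treats general oracles with {\cprox}. Section~\ref{sec:lower} states the lower bound. All proofs are in the appendix.

\paragraph{Naming conventions} A \emph{stepsize} may be a matrix. A \emph{round} is a run of iterations with one stepsize, and its \emph{feedback} is a linear function of the stepsize computed from the observed gradients. Complexity always means the number of oracle calls.

\subsection{Related work}

\paragraph{Learning a preconditioner} Online scaled gradient methods \cite{gao} update the stepsize by online gradient descent, and \cite{zhang} is their stochastic version. The use of hypergradients as separating hyperplanes is due to Kunstner et al.\ \cite{kunstner}, who compete with the best diagonal stepsize up to a factor $\sqrt{2d}$ using exact values and gradients. We adopt their idea, but draw each cut from a whole stochastic round. Tyurin et al.\ \cite[Table~37]{tyurin} report a restarted accelerated method for an unknown diagonal metric when $f^\star$ is known. Jiang, Jin and Mokhtari \cite{jiang} learn a curvature matrix inside a deterministic proximal extragradient method.

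\paragraph{Relative noise} Schmidt and Le Roux \cite{schmidt} analyze \texttt{SGD} when every component gradient is bounded by a multiple of the full gradient. The accelerated rate of \cite{vaswani,gupta} is the best published dimension-free bound that we know under the norm condition alone. Mishkin, Pilanci and Schmidt \cite{mishkin} allow a given preconditioner, but assume strong growth or smoothness of the components in its norm. We assume neither. The tension between curvature and noise geometry is studied for additive noise in \cite{scott,vary}, and lower bounds for deterministic relative errors appear in \cite{vasin}.

\paragraph{Proximal methods and lower bounds} {\cprox} uses the relative error criterion of Solodov and Svaiter \cite{solodov}. Like Catalyst \cite{lin}, it accelerates on a Moreau envelope. Its nesting is in the spirit of recursive preconditioning \cite{spielman}. Our lower bound builds on Nesterov's tridiagonal quadratic \cite{nesterov}, the random hiding of coordinates in \cite{arjevani}, and the random directions of \cite{woodworth}. The new element is a tree of chains at separated scales.

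\subsection{Notations}
The norm $\|\cdot\|$ is Euclidean or spectral, $\|v\|_Q^2=\ip{v}{Qv}$, and $\log$ is natural. The Bregman divergence of $F$ is $V_F(y,x)=F(y)-F(x)-\ip{\nabla F(x)}{y-x}$. The objective $f:\R^d\to\R$ has minimizer $x^\star$ and gap $\varphi=f-f^\star$. For $\eps\in(0,1)$, a point $x$ is an \emph{$\eps$-solution} if $\varphi(x)\le\eps\varphi(x^0)$. In our bounds, $\tO$ hides factors polylogarithmic in $n,m,\kappa,1+\sigma_1,1/\delta$ and $\log\frac1\eps$. We set
\[
\Lambda=\log(\ks\log\kappa),\qquad \Gamma=\sqrt{\Lambda\log\kappa}.
\]

\section{Online scaling with cuts}\label{sec:frame}

This section fixes the problem class, introduces the scheduler, and explains why its feedback comes from many steps.

\subsection{Assumptions}
Call $F$ \emph{$(Q_\star,\ks)$-conditioned} if $Q_\star\succ0$ and
\[
\tfrac1{2\ks}\|y-x\|_{Q_\star^{-1}}^2\le V_F(y,x)\le\tfrac12\|y-x\|_{Q_\star^{-1}}^2\qquad\text{for all }x,y.
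\]
For twice differentiable $F$ this means $\ks^{-1}Q_\star^{-1}\preceq\nabla^2F\preceq Q_\star^{-1}$, as in \cite{zhang}. The next two assumptions hold throughout.

\begin{assumption}\label{as:f}
The function $f$ is $L$-smooth and $\mu$-strongly convex with $\mu>0$. Increasing $L$ if necessary, $\kappa=L/\mu\ge16$, so that $\Lambda\ge1$.
\end{assumption}

\begin{assumption}\label{as:S}
A known $m$-dimensional linear space $\cS$ of symmetric matrices contains $I$ and the inverse of each of its positive definite elements. The function $f$ is $(P_\star,\ks)$-conditioned for an unknown $P_\star\in\cS$, where $1\le\ks\le\kappa$.
\end{assumption}

Scalar, diagonal, block-diagonal and full matrices all qualify. The algorithms are given $L$, $\mu$, $\ks$ and the noise level. Remark~\ref{rem:double} removes the need for $\ks$.

\subsection{The stepsize scheduler}
Let $F$ be $(Q_\star,\ks)$-conditioned with $Q_\star\in\cS$ and minimizer $z^\star$. Its \emph{hindsight stepsizes} are
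\[
\cH(Q_\star)=\{Q\in\cS:\tfrac1{24}Q_\star\preceq Q\preceq\tfrac1{12}Q_\star\}.
\]
By cocoercivity and strong convexity in the metric $Q_\star^{-1}$, every $Q\in\cH(Q_\star)$ satisfies
\begin{equation}\label{eq:hind}
V_F(y,z)\ge6\|\nabla F(y)-\nabla F(z)\|_Q^2,\qquad \|z-z^\star\|_{Q^{-1}}^2\le48\ks(F(z)-F(z^\star)).
\end{equation}

The \emph{scheduler with scale $\bar\alpha$} maintains a convex set $\cP$, initially $\{Q\in\cS:0\preceq Q\preceq\frac{\bar\alpha}{12}I\}$, and proposes its centroid $P$. On receiving a linear feedback $h$, it \emph{cuts}:
\[
\cP\leftarrow\{Q\in\cP:h(P-Q)\ge0\}.
\]
The feedback is \emph{separating} if $h(P-Q)>0$ for all $Q\in\cH(Q_\star)$.

\begin{lemma}[Number of cuts]\label{lem:cuts}
Suppose $\underline\alpha I\preceq Q_\star\preceq\bar\alpha I$. If every feedback is separating, the scheduler cuts at most $3m\log(2\bar\alpha/\underline\alpha)$ times.
\end{lemma}

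Centroids cost no oracle calls, but they are expensive to compute. The ellipsoid method is a polynomial-time substitute, with $m^2$ in place of $m$ up to logarithms. Neither version has the low arithmetic cost of \texttt{OSGM-SGD}.

\subsection{Failure of one-step feedback}\label{sec:failure}
The analysis in \cite{zhang} compares the learned stepsizes with a constant multiple of $P_\star$ inside a candidate set that contains $0$ and has diameter $D$. Then $\|P_\star\|=\cO(D)$, so $f$ is strongly convex with modulus $\Omega(1/(D\ks))$, and its condition number is $\cO(LD\ks)$. Their assumption $D=\cO(1/L)$ therefore gives $\ks=\Omega(\kappa)$. Enlarging the set is not enough, since the norm condition by itself does not make one step with $P_\star$ effective.

\begin{example}
Let $f(x)=\frac12(Lx_1^2+\mu x_2^2)$ and $P_\star=\operatorname{Diag}(1/L,1/\mu)$, so $\ks=1$. Let the noise be $\pm\sigma\|\nabla f(x)\|e_2$. From $x=e_1$, a step with stepsize $cP_\star$ multiplies the gap by $(1-c)^2+c^2\sigma^2\kappa$. For every $c$, this is at least $1-1/(1+\sigma^2\kappa)$.
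\end{example}

Our algorithms instead bound the gap after a whole round by a target plus $h(P-Q)$, for all hindsight stepsizes $Q$ at once. A round that misses its target then yields separating feedback.

\section{Online scaling for finite sums}\label{sec:sum}

\subsection{\texttt{Cut-SGD}}
We use the finite-sum model and the noise condition of \cite[Assumption~3.1]{zhang}. They state the condition along the iterates; we require it at every point.

\begin{assumption}[Gradient norm condition]\label{as:sum}
We have $f=\frac1n\sum_{i=1}^nf_i$ with each $f_i$ convex and differentiable. For uniform $i$, all $x\ne x^\star$ and all $t>0$,
\[
\mathbb P\{\|\nabla f_i(x)-\nabla f(x)\|\ge t\|\nabla f(x)\|\}\le2\exp(-t^2/(2\sigma_1^2)).
\]
\end{assumption}

The level $\sigma_1$ is arbitrary, and no smoothness constant is assumed for the components. Set
\[
\rho=1+\sigma_1\sqrt{2\log(2n)},\qquad\omega=2\rho\kappa,\qquad T=\lceil192\ks\rceil,\qquad R=\lceil6\log_2\omega\rceil.
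\]
A \emph{batch} consists of $b$ fresh independent uniform indices. We write $\nu(x)$ for the average of $\|\nabla f_i(x)\|$ over a batch. A round of Algorithm~\ref{alg:sgd} runs $R$ epochs of averaged \texttt{SGD}, each of which should halve the gap. Their combined effect is large enough to be detected by the crude statistic $\nu$.

\begin{algorithm}[ht]
\caption{\csgd}\label{alg:sgd}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x=x^0$, batchsize $b$, a scheduler with scale $1/\mu$
\WHILE{fewer than $\lceil\log\frac1\eps/(2\log\omega)\rceil$ rounds have been accepted}
\STATE Let $P$ be the proposed stepsize and set $y^0=x$
\FOR{$r=1,\dots,R$}
\STATE From $z^0=y^{r-1}$, run $z^{t+1}=z^t-Pg^t$ for $0\le t<T$, where $g^t$ is a batch gradient at $z^t$
\STATE Set $y^r=\frac1T\sum_{t<T}z^t$ and $h_r(X)=-\sum_{s<t<T}\ip{g^t}{Xg^s}$
\ENDFOR
\STATE If $\nu(y^R)\le\omega^{-2}\nu(y^0)$, accept and set $x=y^R$; otherwise cut with $h=\sum_r2^rh_r$
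\ENDWHILE
\STATE \textbf{return} $x$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence results}
The main observation is that convexity of the components carries the Euclidean norm condition into the metric of $P_\star$, with no loss in $\kappa$.

\begin{lemma}[Change of metric]\label{lem:metric}
Under Assumption~\ref{as:sum}, let $\varphi_i=f_i-f_i(x^\star)$. For all $i$ and $x$,
\begin{enumerate}
\item[(i)] $\|\nabla f_i(x)\|\le\rho\|\nabla f(x)\|$ and $0\le\varphi_i(x)\le\rho\varphi(x)$;
\item[(ii)] $\|\nabla f_i(x)\|_{P_\star}^2\le8\rho^2\varphi(x)$;
\item[(iii)] $\ip{\nabla f_i(x)}{x-x^\star}\ge\varphi_i(x)+\frac1{2\rho}\|\nabla f_i(x)\|_{P_\star}^2$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Convergence of {\csgd}]\label{thm:sum}
Under Assumption~\ref{as:sum}, let $\eps,\delta\in(0,1)$. There is an explicit
\[
K=\cO\big(\ks(\log\tfrac1\eps+m\log^2\omega)\big)
\]
such that, with batchsize $b=\lceil40\rho\log(3K/\delta)\rceil$ and with probability at least $1-\delta$, {\csgd} returns an $\eps$-solution after at most $K$ batches. It thus uses $\tO((1+\sigma_1)\ks(m+\log\frac1\eps))$ component gradients.
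\end{theorem}

With scalar stepsizes we have $m=1$ and $\ks=\kappa$, which already covers the regime of \cite[Theorem~3.3(i),(ii)]{zhang}. There the sample complexity without exact function values falls from cubic to linear in the condition number. With a larger family, $\ks$ may be arbitrarily smaller than $\kappa$. The learning cost is then $\tO(m\ks)$ iterations, whereas the regret term in \cite{zhang} is dominated only after order $\ks^2(LD)^4$ iterations. We do not treat their case $\mu=0$.

\section{Online scaling for general oracles}\label{sec:general}

We now drop the finite sum, the convex components and the light tails.

\begin{assumption}[Relative variance]\label{as:var}
Each query $x$ returns a fresh random vector $g$ with $\E g=\nabla f(x)$ and $\E\|g-\nabla f(x)\|^2\le\sigma^2\|\nabla f(x)\|^2$.
\end{assumption}

This is needed only at the points queried. The tail bound in Assumption~\ref{as:sum} implies it with $\sigma=2\sigma_1$.

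\subsection{\texttt{Cut-Prox}}
The idea is to take a long step only after the steep directions have been solved, so that they no longer inflate the gradient and its noise. Proximal steps achieve this without identifying those directions. For scales $\tau_0<\dots<\tau_J$, we build routines $\Prox_j$ whose output $y=\Prox_j(x)$ satisfies
\begin{equation}\label{eq:hpe}
\|y+\tau_j\nabla f(y)-x\|\le\theta_j\tau_j\|\nabla f(y)\|.
\end{equation}
With $c$ a large absolute constant, the parameters are
\begin{gather*}
J=\lceil2\Gamma/\Lambda\rceil,\qquad\lambda=\lceil c\sqrt{\ks}\,\Gamma\rceil,\qquad\beta=1/(40\sqrt{\ks}),\qquad\theta_j=\tfrac12\,10^{4(j-J)},\\
\tau_0=\theta_0/(8L),\qquad\tau_j=\lambda^j\tau_{j-1},\qquad\eta_j=\theta_0\sqrt{\beta/\lambda^j}.
\end{gather*}
Let $\Est(y,\eta)$ be a median-of-means estimate $\hat g$ of $\nabla f(y)$. It is \emph{accurate} if $\|\hat g-\nabla f(y)\|\le\eta\|\nabla f(y)\|$. The base routine is $\Prox_0(x)=x-\tau_0\Est(x,\eta_0)$.

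For $j\ge1$, put $\tau=\tau_{j-1}$ and $s=\tau_j-\tau$. Algorithm~\ref{alg:prox} applies a preconditioned momentum method to
\begin{equation}\label{eq:F}
F(z)=f_\tau(z)+\tfrac1{2s}\|z-x\|^2,\qquad\text{where}\quad f_\tau(z)=\min_y\big\{f(y)+\tfrac1{2\tau}\|y-z\|^2\big\}.
\end{equation}
It obtains gradients of the Moreau envelope $f_\tau$ from $\Prox_{j-1}$. The function $F$ is $(Q_j,\ks)$-conditioned for
\[
Q_j=\big((P_\star+\tau I)^{-1}+I/s\big)^{-1}\in\cS.
\]
This matrix does not depend on $x$, so each level keeps one scheduler, with scale $s$, across all its calls. The method {\cprox} iterates $x^{k+1}=\Prox_J(x^k)$ for $\lceil\log_2\frac1\eps\rceil$ steps.

\begin{algorithm}[ht]
\caption{$\Prox_j(x)$ for $j\ge1$}\label{alg:prox}
\begin{algorithmic}[1]
\LOOP
\STATE Let $P$ be the stepsize proposed at level $j$, and set $w^0=x$, $v^0=0$
\FOR{$t=0,\dots,\lambda-1$}
\STATE $y^t=\Prox_{j-1}(w^t)$, \quad $\hat g^t=\Est(y^t,\eta_j)$
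\STATE $z^t=y^t+\tau\hat g^t$, \quad $G^t=\hat g^t+(z^t-x)/s$
\STATE \emph{Test:} if $\|G^t\|\le\frac12\theta_j\|\hat g^t\|$, \textbf{return} $y^t$
\STATE If $t\ge1$, set $v^t=(v^{t-1}+G^t)/(1+2\beta)$
\STATE $a^t=v^t+G^t$, \quad $w^{t+1}=z^t-Pa^t$
\ENDFOR
\STATE Cut with $h=\sum_{t=0}^{\lambda-2}(1+\frac\beta2)^th_t$, where $h_t(X)=\ip{\beta v^t+\frac\beta8a^t-G^{t+1}}{Xa^t}$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}
While the test fails, all errors are small relative to $G^t$. This gives an accelerated decrease of a potential, up to the feedback, whether or not $P$ is a good stepsize.

\begin{lemma}[Potential reduction]\label{lem:pot}
Consider a round at level $j\ge1$ whose estimates are accurate and whose calls to $\Prox_{j-1}$ satisfy \eqref{eq:hpe}. Let $z^\star$ minimize $F$, let $Q\in\cH(Q_j)$, and define
\[
\Phi_t=F(z^t)-F(z^\star),\qquad E_t=\Phi_t+\tfrac{1+3\beta}2\|v^t\|_Q^2-\beta\ip{v^t}{z^t-z^\star}.
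\]
Then $E_t\ge\frac78\Phi_t$. If the test fails at steps $t$ and $t+1$, then
\[
(1+\tfrac\beta2)E_{t+1}\le E_t+h_t(P-Q).
\]
\end{lemma}

\begin{proposition}[Outputs and cuts]\label{prop:prox}
As long as all estimates are accurate, every output of $\Prox_j$ satisfies \eqref{eq:hpe} and every feedback is separating. Level $j$ cuts at most $3m\log(4\lambda^j)$ times.
\end{proposition}

Level $j$ forms about $\lambda^{J-j+1}$ estimates per outer step, and the cost of each is proportional to $\lambda^j$. All levels therefore cost about the same, which leads to the following bound.

\begin{theorem}[Convergence of {\cprox}]\label{thm:upper}
Under Assumption~\ref{as:var}, let $\eps,\delta\in(0,1)$ and $k=m+\log\frac1\eps$. With probability at least $1-\delta$, {\cprox} returns an $\eps$-solution after at most
\[
(1+\sigma^2)\,\ks^{3/2}\,e^{(1+o(1))\Gamma}\,k\log(2k/\delta)
\]
queries. The $o(1)$ term tends to zero as $\kappa\to\infty$, uniformly in all other parameters.
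\end{theorem}

If $\ks=\kappa^{o(1)}$, the factor $\ks^{3/2}$ is absorbed by the exponential, and the cost per digit is $\kappa^{o(1)}$. If $\ks=\kappa^a$, the cost is $\kappa^{\sqrt a+3a/2+o(1)}$, which improves on $\sqrt\kappa$ for $a<1/9$.

\begin{remark}[Unknown $\ks$]\label{rem:double}
In both algorithms, a passed test certifies progress whatever value of $\ks$ was supplied. One can start from the guess $1$, and double it (up to $\kappa$) and reset the schedulers whenever a cut bound is exceeded. There are $\cO(\log\kappa)$ guesses, so only logarithmic factors change.
\end{remark}

\section{Lower bound}\label{sec:lower}

The factor $e^\Gamma$ is caused by the noise, and it remains when there is no preconditioner to learn.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\kappa\to\infty$ with $\ks\ge2$ and $\log\ks=o(\log\kappa)$. Let $\sigma>0$ and $0<\eps\le e^{-40}\ks^{-8}$. In each case below there are a dimension $d$, a diagonal $P_\star$ with $\cO(\sqrt{\log\kappa})$ distinct entries, and a family of $(P_\star,\ks)$-conditioned quadratics of condition number at most $\kappa$, each with an unbiased oracle, with the following property. Suppose a randomized algorithm knows $P_\star$ and $f^\star$, and receives the exact value $f(x)$ with every query $x$. To find an $\eps$-solution from $x^0=0$ with probability at least $\frac12$ on every instance, it needs at least the stated number of queries.
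\begin{enumerate}
\item[(i)] \emph{Relative variance.} The oracles satisfy Assumption~\ref{as:var}, and the number is $\sigma^2e^{(1-o(1))\Gamma}\log\frac1\eps$.
\item[(ii)] \emph{Bounded noise.} The oracles always satisfy $\|g-\nabla f(x)\|\le\sigma\|\nabla f(x)\|$, and the number is $\sigma\,e^{(1-o(1))\Gamma/\sqrt2}\log\frac1\eps$.
\end{enumerate}
The $o(1)$ terms do not depend on $\sigma$ or $\eps$.
\end{theorem}

These instances satisfy Assumption~\ref{as:S} with $m=\cO(\sqrt{\log\kappa})$. For $\sigma$ bounded away from zero, part (i) therefore matches Theorem~\ref{thm:upper} up to $e^{o(\Gamma)}\log\log\frac1\eps$. Already at $\ks=2$, the cost per digit is $\exp((1+o(1))\sqrt{\log\kappa\log\log\kappa})$.

The oracles in (ii) satisfy both noise conditions of \cite{zhang}, with $\sigma_1=\sigma$ and exact function values. Those conditions alone thus cannot give a dimension-free bound $\operatorname{poly}(\ks,\log\kappa)\log\frac1\eps$. Theorem~\ref{thm:sum} escapes this because it also uses the convex finite sum.

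\section{Conclusion}
Under the gradient norm condition, a matrix stepsize can be learned without function values and without a cap of order $1/L$. Convex finite sums admit the rate $\ks$ up to logarithms. General oracles cost $e^{(1+o(1))\Gamma}$ per digit when $2\le\ks\le\kappa^{o(1)}$. We do not know whether $\ks$ can be replaced by $\sqrt{\ks}$ in Theorem~\ref{thm:sum}, or what the exact exponent is for general oracles when $\ks$ is a fixed power of $\kappa$.

\appendix

\section{Proof of Lemma~\ref{lem:cuts}}
The initial set $\cP_0$ has positive volume in $\cS$ because $I\in\cS$. Moreover,
\[
\tfrac1{24}Q_\star+\tfrac{\underline\alpha}{2\bar\alpha}\cP_0\subseteq\cH(Q_\star)\subseteq\cP_0 .
\]
Separating feedback removes no point of $\cH(Q_\star)$, so the volume never falls below $(\underline\alpha/2\bar\alpha)^m\operatorname{vol}\cP_0$. Such feedback is also nonzero on $\cS$. By Gr\"unbaum's theorem \cite{grunbaum}, a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e\le e^{-1/3}$ of its volume. The bound follows.\qed

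\section{Proofs of results in Section~\ref{sec:sum}}

\subsection{Proof of Lemma~\ref{lem:metric}}
\textbf{Part (i).} Let $x\ne x^\star$. If $\|\nabla f_i(x)-\nabla f(x)\|=t\|\nabla f(x)\|$ with $t>0$, then $1/n\le2\exp(-t^2/(2\sigma_1^2))$, so $t\le\rho-1$. This proves the gradient bound, which extends to $x^\star$ because differentiable convex functions are $C^1$. In particular $\nabla f_i(x^\star)=0$, so $\varphi_i\ge0$.

The gradient flow $\dot x_t=-\nabla f(x_t)$ started at $x$ converges to $x^\star$. Hence
\[
\varphi_i(x)=\int_0^\infty\ip{\nabla f_i(x_t)}{\nabla f(x_t)}\,dt\le\rho\int_0^\infty\|\nabla f(x_t)\|^2\,dt=\rho\varphi(x).
\]

\textbf{Part (ii).} We may assume $x\neq x^\star$. Smoothness gives $\|\nabla f(x)\|_{P_\star}^2\le2\varphi(x)$. For every $v$ with $\|v\|_{P_\star^{-1}}^2=2\varphi(x)$, we thus have $\varphi(x+v)\le4\varphi(x)$. By convexity and (i),
\[
\ip{\nabla f_i(x)}{v}\le\varphi_i(x+v)\le4\rho\varphi(x).
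\]
Maximizing over $v$ gives (ii).

\textbf{Part (iii).} We argue as for quadratically bounded convex functions \cite{goujaud}. For all $y$,
\[
\varphi_i(x)+\ip{\nabla f_i(x)}{y-x}\le\varphi_i(y)\le\tfrac\rho2\|y-x^\star\|^2_{P_\star^{-1}} .
\]
Take $y=x^\star+P_\star\nabla f_i(x)/\rho$.\qed

\subsection{Batch estimates}
We use two standard inequalities. First, the average of $b$ i.i.d.\ variables in $[0,a]$ with mean $Y$ is below $Y/2$ with probability at most $e^{-bY/(8a)}$ (Chernoff). Second, let $X_i$ be independent centered vectors in a Hilbert space with $\|X_i\|\le a$ and $\sum_i\E\|X_i\|^2\le V$. The Bernstein form of \cite[Theorem~3.4]{pinelis} states that
\[
\mathbb P\{\|\textstyle\sum_iX_i\|\ge r\}\le2\exp\big(-r^2/(2V+2ar/3)\big).
\]

\begin{lemma}\label{lem:batch}
Fix $x$ and let $g$ be a batch gradient at $x$. Each of the following holds with probability at least $1-3e^{-b/(40\rho)}$:
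\begin{gather}
\ip{g}{x-x^\star}\ge\tfrac14\varphi(x)+\tfrac1{24}\|g\|_{P_\star}^2,\label{eq:b1}\\
\tfrac12\|\nabla f(x)\|\le\nu(x)\le\rho\|\nabla f(x)\|.\label{eq:b2}
\end{gather}
\end{lemma}
\begin{proof}
Both claims are trivial at $x^\star$, so let $x\ne x^\star$. The variable $\|\nabla f_i(x)\|$ is at most $\rho\|\nabla f(x)\|$ and has mean at least $\|\nabla f(x)\|$. Chernoff's bound gives \eqref{eq:b2}.

Let $Y_i=\varphi_i(x)+\frac1{2\rho}\|\nabla f_i(x)\|_{P_\star}^2$ and $Y=\E Y_i\ge\varphi(x)$. By Lemma~\ref{lem:metric}(i),(ii), $0\le Y_i\le5\rho Y$. Chernoff's bound and Lemma~\ref{lem:metric}(iii) give $\ip{g}{x-x^\star}\ge Y/2$, except with probability $e^{-b/(40\rho)}$.

Apply Bernstein's inequality to $\nabla f_i(x)-\nabla f(x)$ in the norm $\|\cdot\|_{P_\star}$, with $a=6\rho\sqrt Y$, $V=2b\rho Y$ and $r=b\sqrt Y$. Except with probability $2e^{-b/(8\rho)}$, we get $\|g\|_{P_\star}\le\sqrt{2\varphi(x)}+\sqrt Y\le\sqrt{6Y}$. Then $Y/2\ge\frac14\varphi(x)+\frac1{24}\|g\|^2_{P_\star}$.
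\end{proof}

\subsection{Proof of Theorem~\ref{thm:sum}}
Let $A=\lceil\log\frac1\eps/(2\log\omega)\rceil$, $M=\lceil3m\log(2\kappa^2)\rceil$ and $K=(RT+2)(A+M)$. This $K$ has the stated order. Each batch is independent of the past, so with probability at least $1-\delta$ each of the first $K$ batches satisfies the relevant one of \eqref{eq:b1} and \eqref{eq:b2}. We work on this event.

\textbf{One epoch.} Let $Q\in\cH(P_\star)$ and $S=\sum_{t<T}g^t$. Since $z^t=z^0-P\sum_{s<t}g^s$,
\[
\sum_{t<T}\ip{g^t}{z^t-x^\star}=\ip{S}{z^0-x^\star}+h_r(P),\qquad h_r(Q)=\tfrac12\sum_{t<T}\|g^t\|_Q^2-\tfrac12\|S\|_Q^2 .
\]
Combine these with \eqref{eq:b1}, $Q\preceq P_\star/12$ and \eqref{eq:hind}:
\begin{align*}
\tfrac14\sum_{t<T}\varphi(z^t)&\le\ip{S}{z^0-x^\star}-\tfrac12\|S\|_Q^2+h_r(P-Q)\\
&\le\tfrac12\|z^0-x^\star\|_{Q^{-1}}^2+h_r(P-Q)\le24\ks\varphi(z^0)+h_r(P-Q).
\end{align*}
By convexity and $T\ge192\ks$, we obtain $\varphi(y^r)\le\frac12\varphi(y^{r-1})+\frac4Th_r(P-Q)$. Multiplying by $2^r$ and summing gives
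\begin{equation}\label{eq:round}
2^R\varphi(y^R)\le\varphi(y^0)+\tfrac4Th(P-Q)\qquad\text{for all }Q\in\cH(P_\star).
\end{equation}

\textbf{One round.} We use \eqref{eq:b2}, $2\mu\varphi\le\|\nabla f\|^2\le2L\varphi$ and $4\rho^2\kappa\le\omega^2$. An accepted round has
\[
\varphi(y^R)\le4\rho^2\kappa\,\omega^{-4}\varphi(y^0)\le\omega^{-2}\varphi(y^0).
\]
A rejected round has
\[
\varphi(y^R)>(4\rho^2\kappa)^{-1}\omega^{-4}\varphi(y^0)\ge\omega^{-6}\varphi(y^0)\ge2^{-R}\varphi(y^0),
\]
so its feedback is separating by \eqref{eq:round}.

\textbf{Counting.} Assumptions~\ref{as:f} and~\ref{as:S} give $\frac1{\ks L}I\preceq P_\star\preceq\frac1\mu I$. By Lemma~\ref{lem:cuts}, at most $M$ rounds are rejected. A round uses $RT+2$ batches, so $A$ rounds are accepted within $K$ batches. The final gap is at most $\omega^{-2A}\varphi(x^0)\le\eps\varphi(x^0)$.\qed

\section{Proofs of results in Section~\ref{sec:general}}

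\subsection{Preliminaries}
\paragraph{The estimator} We use the construction in \cite{hsu}. For a failure probability $\delta'$, form $\lceil8\log(1/\delta')\rceil$ independent means, each of $1+\lceil36\sigma^2/\eta^2\rceil$ samples. Each mean is within $\frac\eta3\|\nabla f(y)\|$ of $\nabla f(y)$ with probability at least $\frac34$. By Hoeffding's inequality, more than half of them are this close, except with probability $\delta'$. Return the mean that is the center of the smallest ball containing more than half of the means. That ball has radius at most $\frac{2\eta}3\|\nabla f(y)\|$ and contains a close mean, so the estimate is accurate.

\paragraph{The parameters} Since $1\le\Lambda\le2\log\kappa$, we have
\begin{equation}\label{eq:par1}
J\Lambda\le2\Gamma+\Lambda\le4\Gamma,\qquad\tfrac12\Lambda\le\log\lambda\le\tfrac12\Lambda+\tfrac12\log\Lambda+\log(2c).
\end{equation}
For a large enough absolute $c$,
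\begin{equation}\label{eq:par2}
(1+\tfrac\beta2)^{\lambda-1}\ge\lambda^{3J}\theta_0^{-2}\qquad\text{and}\qquad\tau_J\ge1/\mu .
\end{equation}
In the first inequality, the logarithm of the left side is at least $\beta\lambda/8\ge c\Gamma/320$, and that of the right side is $\cO(\Gamma\log c)$. For the second, write $\mu\tau_J=\lambda^{J(J+1)/2}/(16\cdot10^{4J}\kappa)$. Then use $\lambda^{J^2/2}\ge e^{\Gamma^2/\Lambda}=\kappa$ and $\lambda^{J/2}\ge16\cdot10^{4J}$.

\paragraph{The subproblem} We recall three facts \cite[Chapters~5 and~6]{beck}. The envelope $f_\tau$ is $1/\tau$-smooth and satisfies $\nabla f_\tau(y+\tau\nabla f(y))=\nabla f(y)$. Its conjugate is $f^*+\frac\tau2\|\cdot\|^2$. A convex function $H$ is $(Q,\ks)$-conditioned exactly when $V_{H^*}(u,v)$ lies between $\frac12\|u-v\|_Q^2$ and $\frac{\ks}2\|u-v\|_Q^2$.

It follows that $f_\tau$ is $(P_\star+\tau I,\ks)$-conditioned, and hence that $F$ in \eqref{eq:F} is $(Q_j,\ks)$-conditioned. With $B=\lambda^j$, we have
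\begin{equation}\label{eq:Qj}
\tau\le s\le B\tau,\qquad\tfrac\tau2I\preceq Q_j\preceq sI .
\end{equation}
Also, $F$ is $2/\tau$-smooth and $1/s$-strongly convex.

\subsection{Proof of Lemma~\ref{lem:pot}}
Write $|\cdot|$ and $(\cdot,\cdot)$ for the norm and inner product defined by $Q$.

\textbf{Step 1: errors.} Consider a step at which the test fails, and omit its index. Define $e=G-\nabla F(z)$ and $p=z-w$. Put $\gamma=\|\nabla f(y)\|$ and $\tilde z=y+\tau\nabla f(y)$. Then $\|z-\tilde z\|\le\tau\eta_j\gamma$ and $\nabla f_\tau(\tilde z)=\nabla f(y)$. Since $e=\hat g-\nabla f_\tau(z)$, we get $\|e\|\le2\eta_j\gamma$. By \eqref{eq:hpe} at level $j-1$, $\|p\|\le\tau(\theta_{j-1}+\eta_j)\gamma\le2\tau\theta_{j-1}\gamma$. The failed test gives $\gamma\le2\|\hat g\|<4\|G\|/\theta_j$. Therefore
\begin{equation}\label{eq:err}
\|e\|\le8\cdot10^{-4}\sqrt{\beta/B}\,\|G\|,\qquad\|p\|\le8\cdot10^{-4}\,\tau\|G\| .
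\end{equation}
By \eqref{eq:Qj} and the scale of the scheduler, $Q\succeq\frac\tau{48}I$ and $0\preceq P,Q\preceq\frac{B\tau}{12}I$. Hence
\begin{equation}\label{eq:errQ}
\max\{\|e\|_P,|e|\}\le\tfrac{\sqrt\beta}{600}|G|,\qquad\|p\|_{Q^{-1}}\le\tfrac1{25}|G| .
\end{equation}

\textbf{Step 2: size of the potential.} At any step, \eqref{eq:hind} gives $\beta\|z-z^\star\|_{Q^{-1}}\le\sqrt{0.03\,\Phi}$. Let $U=\Phi+\frac12|v|^2\ge|v|\sqrt{2\Phi}$. Since $\beta\le\frac1{40}$,
\begin{equation}\label{eq:EU}
\beta\,|\ip{v}{z-z^\star}|\le\tfrac18U,\qquad\tfrac78U\le E\le\tfrac65U .
\end{equation}
This proves the first claim.

\textbf{Step 3: one step.} Omit the index $t$ and mark step $t+1$ by $+$. Then $z^+-z=-Pa+p^+$. Let $\bar v=v+G^+=(1+2\beta)v^+$ and $\Delta=G^+-G$. We estimate three increments.

First, $\Phi^+-\Phi=\ip{G^+-e^+}{-Pa+p^+}-V_F(z,z^+)$. We bound its terms by
\begin{gather*}
\ip{e^+}{Pa}\le\tfrac\beta8\|a\|_P^2+\tfrac2\beta\|e^+\|_P^2,\qquad\ip{G^+-e^+}{p^+}\le(|G^+|+|e^+|)\,\|p^+\|_{Q^{-1}},\\
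V_F(z,z^+)\ge2|\Delta-e^++e|^2\ge|\Delta|^2-4|e|^2-4|e^+|^2 .
\end{gather*}
With \eqref{eq:errQ}, this gives
\begin{equation}\label{eq:i1}
\Phi^+-\Phi\le\ip{\tfrac\beta8a-G^+}{Pa}-|\Delta|^2+0.041|G^+|^2+0.001|G|^2 .
\end{equation}
Second, expanding squares gives
\begin{equation}\label{eq:i2}
\tfrac12|\bar v|^2-\tfrac12|v|^2=(G^+,a)+\tfrac12|\Delta|^2-\tfrac12|G|^2 .
\end{equation}
Third, by convexity of $F$, Step~2, \eqref{eq:errQ} and Young's inequality,
\begin{align}
\beta\ip{v}{z-z^\star}-\beta\ip{\bar v}{z^+-z^\star}&=-\beta\ip{G^+}{z^+-z^\star}+\beta\ip{v}{Pa}-\beta\ip{v}{p^+}\notag\\
&\le-\beta\Phi^++|e^+|\sqrt{0.03\,\Phi^+}+\beta\ip{v}{Pa}+\tfrac\beta{25}|v||G^+|\notag\\
&\le\beta\ip{v}{Pa}-0.99\beta\Phi^++0.02\beta|v|^2+0.001|G^+|^2 .\label{eq:i3}
\end{align}

Add \eqref{eq:i1}--\eqref{eq:i3}. The terms containing $P$ sum to $h_t(P)=h_t(P-Q)+h_t(Q)$, and
\[
h_t(Q)+(G^+,a)=\tfrac98\beta|v|^2+\tfrac54\beta(v,G)+\tfrac18\beta|G|^2\le\tfrac{11}8\beta|v|^2+\tfrac{27}{16}\beta|G|^2 .
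\]
The terms in $G$, $G^+$ and $\Delta$ then total at most $-\frac12|\Delta|^2-0.45|G|^2+0.042|G^+|^2$. This is nonpositive, since $|G^+|^2\le2|G|^2+2|\Delta|^2$. The terms in $|v|^2$ on the right total at most $\frac32\beta|v|^2$. Thus
\[
\Phi^++\tfrac12|\bar v|^2-\beta\ip{\bar v}{z^+-z^\star}\le E-0.99\beta\Phi^++h_t(P-Q).
\]
By $\bar v=(1+2\beta)v^+$ and \eqref{eq:EU}, the left side is at least $E^++\frac\beta2|v^+|^2-\frac\beta4U^+$. Hence $E^++0.74\beta U^+\le E+h_t(P-Q)$. Finally, $0.74\,U^+\ge\frac12E^+$ by \eqref{eq:EU}.\qed

\subsection{Proof of Proposition~\ref{prop:prox}}
\textbf{Outputs.} At level $0$, $y=x-\tau_0\hat g$. Both $\hat g$ and, by smoothness, $\nabla f(y)$ are within $\frac{\theta_0}4\|\nabla f(x)\|$ of $\nabla f(x)$. So $\|\nabla f(y)-\hat g\|\le\frac{\theta_0}2\|\nabla f(x)\|\le\theta_0\|\nabla f(y)\|$, which is \eqref{eq:hpe}.

At level $j\ge1$ we have $sG=y+\tau_j\hat g-x$. When the test is passed,
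\[
\|y+\tau_j\nabla f(y)-x\|\le\tau_j\big(\tfrac12\theta_j(1+\eta_j)+\eta_j\big)\|\nabla f(y)\|\le\theta_j\tau_j\|\nabla f(y)\| .
\]

\textbf{Cuts.} Suppose the test fails at all $\lambda$ steps of a round. We first show that the gap of $F$ cannot have fallen far. By \eqref{eq:err}, at every step
\[
0<\|G^t\|\le2\|\nabla F(z^t)\|\le\tfrac4\tau\|z^t-z^\star\| .
\]
In particular $\Phi_{\lambda-1}>0$. At $t=0$, \eqref{eq:err} now gives $\|z^0-x\|\le\frac12\|z^0-z^\star\|$, so $\|z^0-z^\star\|\le2\|x-z^\star\|$. At $t=\lambda-1$, the failed test gives
\[
\|x-z^t\|=s\|\hat g^t-G^t\|\le\tfrac{3s}{\theta_j}\|G^t\|\le\tfrac{12B}{\theta_j}\|z^t-z^\star\| .
\]
Thus $\|z^0-z^\star\|\le\frac{26B}{\theta_j}\|z^{\lambda-1}-z^\star\|$. Smoothness and strong convexity of $F$ yield
\[
\Phi_0\le\tfrac1\tau\big(\tfrac{26B}{\theta_j}\big)^2\,2s\,\Phi_{\lambda-1}\le\tfrac12\lambda^{3J}\theta_0^{-2}\Phi_{\lambda-1}.
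\]
On the other hand, $E_0=\Phi_0$. Telescoping Lemma~\ref{lem:pot} and using \eqref{eq:par2}, we get for all $Q\in\cH(Q_j)$
\[
h(P-Q)\ge\tfrac78(1+\tfrac\beta2)^{\lambda-1}\Phi_{\lambda-1}-\Phi_0>0 .
\]
Lemma~\ref{lem:cuts} and \eqref{eq:Qj} bound the number of cuts.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}
Suppose first that all estimates are accurate. For $y=\Prox_J(x)$, convexity, \eqref{eq:hpe} with $\theta_J=\frac12$, and \eqref{eq:par2} give
\[
f(x)-f(y)\ge\ip{\nabla f(y)}{x-y}\ge\tfrac12\tau_J\|\nabla f(y)\|^2\ge\varphi(y).
\]
Each outer step therefore halves the gap, and the output is an $\eps$-solution.

Let $n_j$ count the calls to $\Prox_j$, so $n_J=\lceil\log_2\frac1\eps\rceil$. Put $M=\lceil3m\log(4\lambda^J)\rceil$ and $A=n_J+2M=\cO(\Gamma k)$. Every round except the last in a call ends with a cut. Proposition~\ref{prop:prox} thus gives $n_{j-1}\le\lambda(n_j+M)$, and so $n_{j-1}\le A\lambda^{J-j+1}$. Each level $j\ge0$ therefore requests at most $A\lambda^{J-j+1}$ estimates, and all levels together request at most $2A\lambda^{J+1}$.

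These counts hold for any run up to its first inaccurate estimate. Taking $\delta'=\delta/(2A\lambda^{J+1})$, a union bound shows that all estimates are accurate with probability at least $1-\delta$.

An estimate at level $j$ uses $\cO((1+\sigma^2)\lambda^j\beta^{-1}\theta_0^{-2}\log\frac1{\delta'})$ queries. The total is
\[
\cO\big((1+\sigma^2)\,A\,J\,10^{8J}\sqrt{\ks}\,\lambda^{J+1}\log\tfrac1{\delta'}\big).
\]
By \eqref{eq:par1}, $\log\frac1{\delta'}=\cO(\Gamma\log(2k/\delta))$ and
\[
\log\big(J\,10^{8J}\lambda^{J+1}\big)\le\Gamma+\Lambda+\cO\big(\Gamma\log(2\Lambda)/\Lambda\big).
\]
Here $e^\Lambda=\ks\log\kappa$ and $\Lambda\ge\log\log\kappa\to\infty$. The remaining factor $\cO(\Gamma^2\log\kappa)$ is $e^{o(\Gamma)}$ because $\Gamma\ge\sqrt{\log\kappa}$.\qed

\section{Proof of Theorem~\ref{thm:lower}}
Set $q=1$ for part (i) and $q=2$ for part (ii). We place a hidden direction at each node of a tree. To advance along a chain, an algorithm must either explore the steeper subtree below its current node or overcome the noise that this subtree creates.

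\subsection{The instance}
Let
\[
\ell=\lceil\sqrt{\ks\log\kappa}\rceil,\qquad\Xi=8\ks^3e^{5\ell/\sqrt{\ks}},\qquad\ell_\eps=\lfloor\tfrac1{20}\log\tfrac1\eps\rfloor\ge2 .
\]
In this section, $J$ is the largest integer with
\begin{equation}\label{eq:J}
\ks\,\Xi^{2J}\ell^{qJ(J+1)/2}\le\kappa .
\end{equation}
Our hypotheses give $\Lambda\to\infty$ and $\Lambda=o(\Gamma)$. Hence $\log\ell=(\frac12+o(1))\Lambda$ and $\log\Xi=\cO(\Lambda+\sqrt{\log\kappa})=o(\Gamma)$. Since $\log\kappa=\Gamma^2/\Lambda$, it follows that
\begin{equation}\label{eq:Jasym}
J=(2+o(1))\frac{\Gamma}{\sqrt q\,\Lambda},\qquad(\ell-1)^J=e^{(1+o(1))\Gamma/\sqrt q},\qquad J^2\ell=e^{o(\Gamma)} .
\end{equation}

\paragraph{The tree} A \emph{comb of level $j$} has a \emph{spine}, which is a path whose nodes are said to have level $j$. The spine has $\ell$ nodes if $j<J$, and $\ell_\eps$ nodes if $j=J$. If $j\ge1$, every spine node except the last is joined by a \emph{link} to the first spine node of its own comb of level $j-1$. By induction, a comb of level $j<J$ has between $(\ell-1)^{j+1}$ and $\ell^{j+1}$ nodes.

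Our tree is one comb of level $J$, with $N\ge(\ell_\eps-1)(\ell-1)^J$ nodes. Number them $1,\dots,N$ depth first: a spine node, then its attached comb, then the next spine node. Each comb is an interval of indices, and the endpoints of the interval are the ends of its spine.

Put $\vartheta=\frac{\ks-1}{\ks+1}$. Give links the weight $a=1/(8\ks)$ and spine edges the weight $b=\vartheta/2-a$. Let $W$ be the weighted adjacency matrix. Each kind of edge forms disjoint paths, so $\|W\|\le2a+2b=\vartheta$. Note that $1-\vartheta\ge1/\ks$.

\begin{lemma}\label{lem:green}
Let $C$ be a comb whose spine has $k$ nodes and ends $v,w$. Let $W_C$ be the corresponding principal submatrix. Then $\|(I-W_C)^{-1}\|\le\ks$ and $[(I-W_C)^{-1}]_{wv}\ge\ks^{-1}e^{-5k/\sqrt{\ks}}$.
\end{lemma}
\begin{proof}
The norm bound follows from $\|W_C\|\le\vartheta$. For $\ks\ge2$ we have $2b\ge\frac5{24}$ and $\frac1{\ks}\le1-2b\le\frac9{4\ks}$. Define $\phi>0$ by $\cosh\phi=1/(2b)$. Then $\phi^2/2\le(1-2b)/(2b)$, so $\phi\le5/\sqrt{\ks}$. Also $1-e^{-2\phi}\ge1-2b\ge1/\ks$.

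All terms of the Neumann series are nonnegative, so the entry is at least its value for the spine alone. Inverting that tridiagonal matrix gives
\[
\frac{\sinh\phi}{b\sinh((k+1)\phi)}\ge(1-e^{-2\phi})e^{-k\phi}.\qedhere
\]
\end{proof}

\paragraph{The quadratic} Define scales $\alpha_J=1$ and $\alpha_{j-1}=\Xi\,\ell^{qj/2}\alpha_j$, and let $s_v=\alpha_j$ if node $v$ has level $j$. The variable is $x=(x_v)_{v\le N}$ with $x_v\in\R^{d_0}$, where $d_0$ will be large. For unit vectors $u_v\in\R^{d_0}$, let
\[
y_v=s_v\ip{u_v}{x_v},\qquad f(x)=\tfrac12\sum_vs_v^2\|x_v\|^2-\tfrac12\ip{y}{Wy}-y_1 .
\]
With $\Sigma=\operatorname{Diag}(s_v^2I_{d_0})$, we have $(1-\vartheta)\Sigma\preceq\nabla^2f\preceq(1+\vartheta)\Sigma$. So $f$ is $(P_\star,\ks)$-conditioned for $P_\star=((1+\vartheta)\Sigma)^{-1}$, which has $J+1$ distinct entries. By \eqref{eq:J}, the condition number is at most $\ks\alpha_0^2\le\kappa$.

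The minimizer is $x_v^\star=y_v^\star u_v/s_v$, where $y^\star=(I-W)^{-1}e_1$. None of $P_\star$, $\|x^\star\|$ and $f^\star=-y_1^\star/2$ depends on the $u_v$. Writing $c=Wy+e_1$ and $r=y-c$, we have
\begin{equation}\label{eq:grad}
\nabla_vf(x)=s_v^2x_v-s_vc_vu_v,\qquad\|\nabla f(x)\|^2\ge\sum_v\ip{u_v}{\nabla_vf(x)}^2=\sum_vs_v^2r_v^2 .
\end{equation}

\paragraph{The oracle} At $x^\star$ the oracle returns $0$. Elsewhere, define
\[
R_v=\frac{\sum_{w\ge v}s_w^2c_w^2}{\|\nabla f(x)\|^2},\qquad\psi(R)=\frac{2J}{\sigma^2}\Big(\frac R2\Big)^{1-1/J},\qquad
p(R)=\begin{cases}\min\{1,\psi(R)^{1/q}\},&R\le2,\\1,&R>2.\end{cases}
\]
The numbers $p_v=p(R_v)$ are nonincreasing in $v$. Draw one uniform $\xi\in[0,1)$, set $Z_v=\mathbf 1\{\xi<p_v\}$, and return
\[
g_v=s_v^2x_v-s_vc_v\,(Z_v/p_v)\,u_v .
\]
If $p_v=0$, then $c_v=0$ and the last term is read as zero. The oracle is unbiased.

Only blocks with $0<p_v<1$ carry noise. For these, $\E(1-Z_v/p_v)^2\le1/p_v$ and $(1-Z_v/p_v)^2\le1/p_v^2$. Set $R_{N+1}=0$. The ratio $\|g-\nabla f(x)\|^2/\|\nabla f(x)\|^2$ is then bounded, in expectation if $q=1$ and always if $q=2$, by
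\[
\sum_{v:\,0<p_v<1}\frac{R_v-R_{v+1}}{\psi(R_v)}\le\int_0^2\frac{dR}{\psi(R)}=\sigma^2 .
\]

\subsection{Progress from one query}
For $0\le\pi\le N$, call $x$ \emph{$\zeta$-blind after $\pi$} if $|\ip{u_v}{x_v}|\le\zeta\|x_v\|$ for all $v>\pi$.

\begin{lemma}\label{lem:blind}
There is $\zeta>0$, independent of $d_0$ and the $u_v$, such that if $\pi<N$ and $x$ is $\zeta$-blind after $\pi$, then
\[
\varphi(x)>\eps\varphi(0)\qquad\text{and}\qquad\sum_{w>\pi}p_w\le7J^2\ell\,\sigma^{-2/q}.
\]
\end{lemma}
\begin{proof}
Suppose first that $y_v=0$ for all $v>\pi$.

\emph{The gap.} We have $\varphi(x)\ge\frac12\ip{y-y^\star}{(I-W)(y-y^\star)}\ge(y_N^\star)^2/(2\ks)$ and $\varphi(0)\le\ks/2$. By Lemma~\ref{lem:green},
\[
\varphi(x)/\varphi(0)\ge\ks^{-4}e^{-10\ell_\eps}\ge\ks^{-4}\sqrt\eps\ge e^{20}\eps .
\]

\emph{The probabilities.} For $w>\pi$ we have $r_w=-c_w$, so $R_{\pi+1}\le1$ by \eqref{eq:grad}. Call a node $w\ge\pi+2$ \emph{exposed} if it has a neighbor $v\le\pi$. Among the nodes $w\ge\pi+2$, only exposed ones can have $c_w\ne0$.

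If $w$ is exposed, then $v$ and $w$ are consecutive on a spine of some level $j\ge1$, and $C=\{v+1,\dots,w-1\}$ is the comb attached to $v$. The intervals $[v,w)$ arising at one level are disjoint, and this one contains $\pi$. So each level $j$ has at most one exposed node $w$, and it satisfies $w-\pi\le\ell^j+1\le2\ell^j$.

On $C$ we have $r_C=(I-W_C)y_C-a\,y_ve_{v+1}$. Since $w-1>\pi$,
\[
0=y_{w-1}=[(I-W_C)^{-1}r_C]_{w-1}+a\,y_v\,[(I-W_C)^{-1}]_{w-1,v+1}.
\]
Lemma~\ref{lem:green} gives $|y_v|\le\Xi\|r_C\|$. Moreover $|c_w|=b|y_v|\le|y_v|$, and $\|\nabla f(x)\|\ge\alpha_{j-1}\|r_C\|$ by \eqref{eq:grad}. Thus
\[
s_w^2c_w^2/\|\nabla f(x)\|^2\le\Xi^2\alpha_j^2/\alpha_{j-1}^2=\ell^{-qj}.
\]

Now take any $w'\ge\pi+2$ with $R_{w'}>0$. Let $j$ be the lowest level among the exposed nodes $w\ge w'$. Then $R_{w'}\le2\ell^{-qj}$ and $w'-\pi\le2\ell^j$. Consequently,
\[
\sum_{w>\pi}p_w\le p(1)+\sum_{j=1}^J2\ell^jp(2\ell^{-qj})\le\Big(\frac{2J}{\sigma^2}\Big)^{1/q}(1+2J\ell)\le6J^2\ell\,\sigma^{-2/q}.
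\]

\emph{Perturbation.} Let $x$ be $\zeta$-blind after $\pi$ with $\zeta\le\frac12$. Let $x'$ be its orthogonal projection onto $\{y_v=0\text{ for all }v>\pi\}$, so $\|x-x'\|\le2\zeta\|x'\|$. In this paragraph, constants may depend on $\kappa,\ks,\eps$, but not on $x$, $d_0$ or the $u_v$. Since $\|x'-x^\star\|\ge y_N^\star>0$, we have $\|x'\|=\cO(\|x'-x^\star\|)$, and hence $\|x-x'\|=\cO(\zeta)\|x'-x^\star\|$.

The functions $\sqrt\varphi$, $\|\nabla f\|$ and $(\sum_{w\ge v}s_w^2c_w^2)^{1/2}$ are $\cO(1)$-Lipschitz. At $x'$, the first two are $\Omega(\|x'-x^\star\|)$. Therefore $\varphi(x)\ge(1-\cO(\zeta))\varphi(x')$. For $v>\pi$ we also get $|R_v(x)-R_v(x')|=\cO(\zeta)$ for small $\zeta$, because $R_v(x')\le1$. Since $p$ is uniformly continuous on $[0,2]$, both claims hold once $\zeta$ is small enough.
\end{proof}

\subsection{Randomized algorithms}
Draw the $u_v$ independently and uniformly from the unit sphere. Consider an algorithm that makes
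\[
T\le\frac{N\sigma^{2/q}}{70J^2\ell}
\]
queries $x^1,\dots,x^T$ and outputs $x^{T+1}$. Let $\pi_t$ be the largest $v$ with $Z_v=1$ in one of the first $t$ queries, or $0$ if there is none.

\textbf{All points are blind.} The values $f(x)$, $c$, $\|\nabla f(x)\|$ and $p_v$ are functions of $x$ and $y$. An answer with $Z_v=0$ thus depends on $u_v$ only through $\ip{u_v}{x_v}$. Fix $v$, and condition on the randomness of the algorithm, on all the variables $\xi$, and on $u_w$ for $w\ne v$. The numbers $\ip{u_v}{x_v^s}$ for $s<t$ determine whether $v>\pi_{t-1}$, and in that case they determine $x^t$.

By Gram--Schmidt, we can choose orthonormal $o_1,\dots,o_{T+1}\in\R^{d_0}$ such that $o_t$ is determined by $\ip{u_v}{o_s}$ for $s<t$, and $x_v^t\in\operatorname{span}(o_1,\dots,o_t)$ whenever $v>\pi_{t-1}$. When no new vector is required, we choose one by a fixed rule. Given the first $t-1$ inner products, the rest of $u_v$ is rotation invariant in the orthogonal complement of $o_1,\dots,o_{t-1}$. Hence $\E\ip{u_v}{o_t}^2\le1/(d_0-T)$.

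Apply Markov's inequality to $\sum_t\ip{u_v}{o_t}^2$ and take a union bound over $v$. Every $x^t$ is then $\zeta$-blind after $\pi_{t-1}$, except with probability $N(T+1)/(\zeta^2(d_0-T))$. We choose $d_0$ so that this is at most $\frac1{10}$ for the largest allowed $T$.

\textbf{Progress is slow.} Since $p_w$ is nonincreasing and one $\xi$ is used per query, $\pi_t-\pi_{t-1}=\sum_{w>\pi_{t-1}}Z_w$. Stop this process when it reaches $N$, or just before the first query that is not blind. By Lemma~\ref{lem:blind}, the stopped value has expectation at most $7J^2\ell\sigma^{-2/q}T\le N/10$. It therefore equals $N$ with probability at most $\frac1{10}$.

With probability at least $\frac45$, then, $\pi_T<N$ and $x^{T+1}$ is $\zeta$-blind after $\pi_T$. By Lemma~\ref{lem:blind}, it is not an $\eps$-solution. Averaging over the $u_v$ gives a fixed instance on which the algorithm succeeds with probability at most $\frac15$.

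Finally, $\ell_\eps-1\ge\frac1{60}\log\frac1\eps$, so \eqref{eq:Jasym} gives
\[
\frac{N\sigma^{2/q}}{70J^2\ell}\ge\sigma^{2/q}\,e^{(1-o(1))\Gamma/\sqrt q}\log\tfrac1\eps .
\]
This proves (i) with $q=1$ and (ii) with $q=2$.\qed

\end{document}
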